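# Averaging Arbitrary Machine Learning Fits Through a Synthetic Hold-Out

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard optimality theory for Mallows-type averaging requires each candidate fit to be a fixed linear function of the responses. This excludes trees, boosting, neural networks and methods tuned on the data. We construct weights whose in-sample loss asymptotically matches that of the best average in hindsight, with no restriction on how the fits depend on the data. We assume independent responses with bounded second moments, and a cross-fitted pilot model that estimates their distributions in a relative sense. The pilot's error may be much larger than the oracle loss $\xi_T$. If it is of order $\xi_T$, the condition on the number $M$ of candidates is $M^2/\xi_T\to0$, as in the linear theory. If all candidates also have loss of order $\xi_T$, the condition weakens to $(\log M)^2/\xi_T\to0$, which cannot be improved. We also dispense with the pilot when $M$ is fixed and the errors are i.i.d. with a known positive density and four moments. Excess loss $o(T)$ is then attainable for bounded means. It is attainable uniformly over all means if and only if the characteristic function of the errors has no simple real zero.

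**Keywords:** machine learning, model averaging, asymptotic optimality, black-box estimators, covariance penalty

## 1 Introduction

A forecaster who has trained several machine learning models must decide how much weight to give each. The model averaging literature calls weights *asymptotically optimal* if their loss, divided by the smallest loss that any weights achieve on the same data, tends to one. Hansen (2007), Wan et al. (2010) and Zhang (2021) prove this property for Mallows weights on least squares fits.

Qiu et al. (2023) carry the result over to machine learning. Their Condition C.1 asks that each fit equal $P_{(m)}y$, where the matrix $P_{(m)}$ is determined by the predictors. This covers least squares support vector regression (LSSVR) with fixed tuning parameters. It fails for trees, whose splits depend on $y$. It also fails for LSSVR once the parameters are cross-validated and the candidates are screened, as in their application. The question left open is whether optimal weights can be found for the algorithms that forecasters actually run.

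Existing results restrict either the algorithms or the target. Bellec (2018) and Peng (2026) obtain optimal rates for affine fits. Bellec and Zhang (2021) and Barnhard (2026) allow nonlinear fits, assuming Gaussian errors and control of their derivatives. Chen et al. (2024) weight the trees of a forest under conditions on those trees. The super learner of van der Laan et al. (2007) accepts any algorithm, but competes with versions trained on part of the sample.

We show that no condition on the form of the algorithms is needed. It can be replaced by a rough *pilot model* of the responses, used only to simulate plausible data. Throughout, the responses are independent given the predictors and the loss is the in-sample loss of Qiu et al. (2023). There are four results.

1. For arbitrary learners, we give explicit weights that are asymptotically optimal (Theorem 1). The responses need bounded second moments, and may be heteroskedastic, discrete or of unknown distribution. Besides a relative consistency condition on the pilot, we need $M\sqrt{D_T}\ll\xi_T$ up to a logarithm. Here $D_T$ is the pilot's total error and $\xi_T$ is the order of the oracle loss. When $D_T$ is of order $\xi_T$, this becomes $M^2/\xi_T\to0$, the growth condition of Qiu et al. (2023).

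2. If all learners have loss of order $\xi_T$, then $M$ can be replaced by $\log M$ (Theorem 2). For $D_T$ of order $\xi_T$, the $2^p$ subsets of $p$ predictors can then be averaged when $p^2/\xi_T\to0$.

3. The last condition is necessary in the worst case. So are consistency of the pilot and, for rules that can only rerun the learners, a diverging number of refits (Theorem 4).

4. Suppose there is no pilot, $M$ is fixed, and the errors are i.i.d. with a known positive density and four moments. We determine exactly which densities allow excess loss $o(T)$ (Theorem 5).

The method draws on several earlier ideas. Breiman (1992) and Efron (2004) refit on perturbed responses to estimate covariance penalties. Axelrod et al. (2020) show that a few simulated observations can be mixed into a sample undetectably. Our potential argument resembles that of multiaccuracy boosting (Kim et al., 2019), and our random stopping step resembles the pinning argument of Montanari (2008). What is new is a way to turn validation of refits into a guarantee for the *realized full-sample fits*, even when a refit bears no resemblance to the original.

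Section 2 reviews existing techniques, and Section 3 introduces the weights. Section 4 gives the optimality results and their limits. Section 5 treats known error distributions, and Section 6 concludes. All proofs are in the Appendix.

## 2 Existing Techniques for Choosing Weights

Let $y_t=\mu_t+e_t$ for $t=1,\dots,T$, where $\mu_t=f(X_t)=\mathbb Ey_t$. We condition on the predictors. A *learner* is any measurable map $\hat\mu_m:\mathbb R^T\to\mathbb R^T$ from responses to fitted values. Tuning and screening are part of this map, and a randomized algorithm is covered by conditioning on its seed. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, put

$$\hat\mu(w)=\sum_{m=1}^Mw_m\hat\mu_m(y),\qquad L_T(w)=\|\hat\mu(w)-\mu\|^2,\qquad L_T^*=\inf_{w\in\mathcal W}L_T(w).$$

The goal is a weight vector $\hat w$ such that

$$L_T(\hat w)/L_T^*\xrightarrow{p}1.\tag{1}$$

All quantities, including $M$, may depend on $T$.

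### 2.1 Covariance Penalties

Up to a term free of $w$,

$$L_T(w)=\|y-\hat\mu(w)\|^2+2\sum_mw_m\,e^\top\hat\mu_m(y).$$

The Mallows criterion replaces $e^\top P_{(m)}y$ by its mean $\sigma^2\operatorname{trace}P_{(m)}$. Stein's formula does the same for differentiable fits. For a general learner, $e^\top\hat\mu_m(y)$ need not be close to its mean, so its realized value has to be estimated.

### 2.2 Validation and Randomization

Cross-validation evaluates fits computed on a subsample. The randomized estimators of Tian (2020) and Oliveira et al. (2024) evaluate fits computed from noisier data. Relating either to the realized $\hat\mu_m(y)$ requires some form of stability. A greedy tree, for example, can change completely when its first split changes.

## 3 Averaging with a Synthetic Hold-Out

### 3.1 The Pilot Model

Split $\{1,\dots,T\}$ into two fixed folds. For each $t$, the pilot supplies a measure $Q_t$ on $\mathbb R$, computed from the responses in the *other* fold. It approximates the law $F_t$ of $y_t$ and has a finite first moment. We allow total mass $m_t=Q_t(\mathbb R)\le1$, so the pilot may ignore regions where it has too little data.

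With $r_t=dQ_t/dF_t$, we measure its accuracy by

$$D=\sum_t\int(r_t-1)^2\,dF_t,\qquad N(\epsilon)=\sum_tF_t\{|r_t-1|>\epsilon\}.$$

Thus $D$ is the total chi-square error. The quantity $N(\epsilon)$ is the expected number of observations at which the pilot density has relative error above $\epsilon$.

### 3.2 A Mallows-type Criterion

A *masking step* on a fold $I$ acts independently on each $t\in I$. With probability $\pi m_t$, it replaces the current response by a draw from $Q_t/m_t$.

We apply several masking steps and then undo them one at a time. Each batch of restored values is a validation sample for the preceding refit, and is used to improve a running estimate $c$ of $\mu$. Below, $B$ is the moment bound in Condition A.1, and $[\cdot]_B$ clips each coordinate to $[-B,B]$.

> **Box 1. Algorithm for Synthetic Hold-Out Averaging**
>
> Choose an integer $K$ and a probability $\pi$. Run steps 1 to 3 separately for each fold $I$, starting from the original data.
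>
> 1. Draw $J$ uniformly from $\{0,\dots,K-1\}$. From $y^0=y$, apply $J$ successive masking steps to obtain $y^1,\dots,y^J$. Let $\delta_t^j$ indicate that coordinate $t$ was replaced at step $j$.
>
> 2. Initialize $c_t=[\int x\,dQ_t(x)]_B$ for $t\in I$.
>
> 3. For $j=J,\dots,1$:
>
>    (a) Refit the learners on $y^j$. Let $\Pi$ be the orthogonal projection in $\mathbb R^I$ onto the span of the vectors $\hat\mu_m(y^j)_I-c$.
>
>    (b) Put $s_t^j=\delta_t^j(y_t^{j-1}-c_t)/\pi$, and replace $c$ by $[c+\Pi s^j]_B$.
>
> 4. Join the two outputs into $c\in\mathbb R^T$. Choose $\hat w\in\mathcal W$ to minimize
> $$C(w)=\|y-\hat\mu(w)\|^2+2\sum_mw_m\,(y-c)^\top\hat\mu_m(y).$$

Step 4 is a convex quadratic program in the original fits. Each learner is refitted fewer than $2K$ times.

The reason no stability is needed is as follows. Whenever the refitted learners point toward $\mu-c$, the update reduces the error of $c$. This cannot happen at most steps, so at a random step the error is nearly orthogonal to the learners. The masked data have nearly the same *distribution* as the real data. The same orthogonality therefore holds at the real data.

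### 3.3 Exponentially Many Candidates

Let $S=\max\{8,\lceil\log_2M\rceil\}$. The *median version* of Box 1 uses $J$ rounds of $S$ masking steps each, and undoes one round at a time.

At the most heavily masked data set of a round, refit the learners. Let $u_m$ be the unit vector along $(\hat\mu_m)_I-c$, or zero if this difference vanishes. Holding $c$ fixed, let $\hat\alpha_m$ be the median of $u_m^\top s^j$ over the $S$ steps of the round. Replace $c$ by $[c+\hat\alpha_mu_m]_B$, using the $m$ with the largest $|\hat\alpha_m|$. The rest of Box 1 is unchanged. The use of medians goes back to Nemirovski and Yudin (1983).

## 4 Asymptotic Optimality

### 4.1 Sufficient Conditions

Let $\xi_T>0$ and $D_T\ge1$ be deterministic sequences.

**Condition A.1** *The responses are independent, and $\mathbb Ey_t^2\le B^2$ for a known constant $B$.*

**Condition A.2** *$\xi_T/L_T^*=O_p(1)$.*

**Condition A.3** *(i) With probability tending to one, $Q_t\le2F_t$ for all $t$. (ii) $D=O_p(D_T)$. (iii) $N(\epsilon)=o_p(\xi_T)$ for every $\epsilon>0$.*

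Condition A.2 says that the oracle loss is at least of order $\xi_T$. Under the conditions of Qiu et al. (2023), it holds with $\xi_T$ equal to the minimal risk. Condition A.3 concerns only the pilot. It takes the place of linearity and of all conditions on traces, eigenvalues and leverages.

Write $\ell_T=\log(2+D_T/\xi_T)$.

**Theorem 1** *Let the learners be arbitrary, assume Condition A.1, and compute $\hat w$ by Box 1.*

*(a) Suppose $\rho=K\pi\le1/2$. For all $a,\epsilon>0$,*

$$\mathbb E\,\frac{L_T(\hat w)-L_T^*}{L_T(\hat w)+a}\le2\,\mathbb E\min\{1,\Delta\},\tag{2}$$

*where*

$$\Delta=\frac1K\log\Big(1+\frac{B^2D}{a}\Big)+2(\epsilon+4\rho)^2+\rho\sqrt D+\frac{16B^2}{a}\Big\{\frac M\pi+N(\epsilon)+\rho^2D\Big\}\tag{3}$$

*if $Q_t\le2F_t$ for all $t$, and $\Delta=1$ otherwise.*

*(b) Assume also Conditions A.2 and A.3. Then (1) holds whenever*

$$\ell_T/K\to0,\qquad K\pi\sqrt{D_T}\to0,\qquad M/(\pi\xi_T)\to0.\tag{4}$$

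*Such $K$ and $\pi$ exist if $M\ell_T\sqrt{D_T}/\xi_T\to0$.*

For the last assertion, put $\lambda=\xi_T/(M\ell_T\sqrt{D_T})$, and take $K=\lceil\ell_T\lambda^{1/4}\rceil$ and $\pi=1/(\ell_T\sqrt{\lambda D_T})$. For fixed $M$, the pilot's error may thus be almost the *square* of the oracle loss.

**Theorem 2** *Let the learners be arbitrary. Assume Conditions A.1–A.3 and*

$$\max_m\|\hat\mu_m(y)-\mu\|^2=O_p(\xi_T).\tag{5}$$

*The median version satisfies (1) whenever $\ell_T/K\to0$, $KS\pi\sqrt{D_T}\to0$ and $\pi\xi_T\to\infty$. Such $K$ and $\pi$ exist if $\log(2M)\,\ell_T\sqrt{D_T}/\xi_T\to0$.*

Here one can use the preceding choices, with $S$ in place of $M$ and with $\pi$ divided by $S$.

The next corollary verifies Condition A.3 in two settings. The first requires no knowledge of the error distribution.

**Corollary 3** *Let the learners be arbitrary, and assume Conditions A.1 and A.2.*

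*(a) Let $X_t\in[0,1]^p$ with $p$ fixed. Let $y_t$ have an unknown density $\phi(\cdot|X_t)$, with $\mathbb Ey_t^4\le B^4$. Suppose the oscillation of $\log\phi(y|x)$ on cubes of side $T^{-1/(7p+7)}$ tends to zero, uniformly over those cubes on which $\sup\phi\ge1/T$. If $M\sqrt T\log^3T/\xi_T\to0$, then (1) holds with a histogram pilot, $K=\lceil\log^2T\rceil$ and $\pi=T^{-1/2}\log^{-3}T$.*

*(b) Let $y_t\sim\mathrm N(\mu_t,\sigma_t^2)$, with unknown $\sigma_t$ bounded away from zero. Suppose that cross-fitted estimates have errors $\eta_t=|\tilde\mu_t-\mu_t|+|\tilde\sigma_t-\sigma_t|$ satisfying $\max_t\eta_t=o_p(1/\log T)$ and $\sum_t\eta_t^2=O_p(\xi_T)$. With the tuning above, (1) holds if $M^2/\xi_T\to0$. Under (5), it holds for the median version if $\log^2(2M)/\xi_T\to0$.*

Part (a) covers $y_t=f(X_t)+\sigma(X_t)z_t$ with Hölder continuous $f$ and $\sigma>0$. The variable $z_t$ may be Gaussian, Laplace, logistic, or Student with more than four degrees of freedom. In each case the relevant oscillation is at most a power of $\log T$ times a positive power of the side length.

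### 4.2 Necessary Conditions

Our counterexamples use independent responses $y_t\in\{-1,1\}$ with $|\mu_t|\le\gamma\le1/2$. The pilot is uniform on $\{-1,1\}$, and $\xi_T=T\gamma^2\to\infty$. Then $Q_t\le2F_t$, $|r_t-1|\le2\gamma$ and $D\le4\xi_T/3$. If $\gamma\to0$, Condition A.3 therefore holds with $D_T=\xi_T$.

A rule *with $K$ refits* sees $y$, the fits at $y$, and the fits at up to $K$ other data sets of its choice. It may choose these adaptively and at random, but has no other information on the learners.

**Theorem 4** *In this setting, for every weight rule of the stated type, there are a mean vector and learners that satisfy Condition A.2 and (5) and have the stated property.*

*(a) Let $\gamma\to0$ and $\log M\ge b\sqrt{\xi_T}$ for a constant $b>0$. For any rule, even one that knows the learners completely,*
$$\liminf\Pr\{L_T(\hat w)\ge2L_T^*\}>0.$$

*(b) Let $M=2$, and let $T$ be a multiple of $2K+2$. For any rule with $K$ refits,*
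$$\Pr\Big\{\frac{L_T(\hat w)}{L_T^*}\ge1+\frac1{32(K+1)}\Big\}\ge\frac1{32}.$$

*(c) Let $M=2$, and let $\gamma$ be fixed. For any rule,*
$$\liminf\Pr\{L_T(\hat w)\ge(1+\gamma^2/25)L_T^*\}\ge1/2.$$

By Theorem 2 and part (a), $\log^2(2M)/\xi_T\to0$ is the exact worst-case condition when $D_T$ is of order $\xi_T$ and (5) holds. Part (b) rules out cross-validation with a fixed number of folds, and every criterion computed from the responses and fits alone. Parts (b) and (c) show that the terms of order $1/K$ and $\epsilon^2$ in (3) are needed. We do not know whether the factor $M$ in Theorem 1 is necessary when (5) fails.

## 5 Known Error Distributions

A consistent pilot requires some structure in $\mu$. We now assume none, and suppose that the error distribution is known. The target is excess loss $o(T)$. This gives (1) when the oracle loss is of order $T$, as it is when every average is substantially misspecified.

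**Theorem 5** *Fix $M\ge2$. Let the errors be i.i.d. with mean zero, a finite fourth moment, and a known density $g$ that is positive almost everywhere. Let $\varphi$ be its characteristic function. For $\Theta\subset\mathbb R$, consider the existence of weights with*

$$\sup_{\text{learners}}\ \sup_{\mu\in\Theta^T}\ \mathbb E\{L_T(\hat w)-L_T^*\}=o(T).\tag{6}$$

*(a) If $\Theta$ is a compact interval, such weights exist and can be computed from refits.*

*(b) If $\Theta=\mathbb R$, such weights exist if and only if $\varphi(\omega)=0$ implies $\varphi'(\omega)=0$ for real $\omega$. When they exist, they can again be computed from refits. If $\omega$ is a simple zero, there are two smooth learners for which every rule has worst-case expected excess loss at least $T|\varphi'(\omega)|^2/2$.*

Gaussian, Laplace, logistic and Student characteristic functions have no zeros. In contrast, the equal mixture of $\mathrm N(-a,1)$ and $\mathrm N(a,1)$ fails the condition in (b) for every $a>0$.

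The proof replaces the pilot by an approximate Stein identity. Exact identities of this kind are studied by Raphan and Simoncelli (2011). Our approximation step is a form of the Beurling–Pollard argument (Pollard, 1953).

## 6 Conclusion

Asymptotically optimal averaging does not require the learners to be linear, smooth or stable. It is enough to simulate a few responses well and to rerun the learners a growing number of times.

Our results concern independent responses and in-sample loss. They do not cover lagged responses among the predictors, which Qiu et al. (2023) use in their application. That extension remains open, as does the exact dependence on $M$ in Theorem 1.

# APPENDIX

## A Related Proofs

### A.1 Necessary Lemmas

Up to a term free of $w$, the criterion $C(w)$ equals $\|\hat\mu(w)-c\|^2$.

**Lemma 1** *Let $\hat w$ minimize $\|\hat\mu(w)-c\|^2$ on $\mathcal W$, let $w^*$ minimize $L_T$, and put $v=\hat\mu(\hat w)-\hat\mu(w^*)$. If $\Pi$ is the orthogonal projection onto any subspace containing $v$, then*

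$$L_T(\hat w)-L_T^*\le2(c-\mu)^\top v-\|v\|^2\le\|\Pi(c-\mu)\|^2.$$

*Proof.* The left side equals $2(\hat\mu(\hat w)-\mu)^\top v-\|v\|^2$. Optimality of $\hat w$ gives $(\hat\mu(\hat w)-c)^\top v\le0$, which yields the first inequality. The second follows by completing the square. ∎

For the next lemma, fix a fold $I$ and condition on the other fold. The measures $Q_t$, $t\in I$, are then fixed. Vectors, as well as the sums defining $D$ and $N(\epsilon)$, are restricted to $I$.

Consider $n$ successive masking steps, and let $\mathcal G_j$ be generated by $y^j$ and $(y^i,\delta^i)_{i>j}$. These $\sigma$-fields increase as $j$ decreases.

**Lemma 2** *Assume Condition A.1, $Q_t\le2F_t$ for $t\in I$, and $\rho=n\pi\le1/2$. Let $1\le j\le n$.*

*(i) The total variation distance between the laws of $y^j$ and $y$ is at most $\rho\sqrt D$.*

*(ii) Let $c\in[-B,B]^I$ be $\mathcal G_j$-measurable, and define $s^j$ as in Box 1. Then $s^j=\mu-c+b^j+\nu^j$, where $b^j$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the coordinates of $\nu^j$ are independent and centered, with variances at most $16B^2/\pi$. Moreover,*

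$$\|b^j\|^2\le2(\epsilon+4\rho)^2\|c-\mu\|^2+U_j,\qquad U_j\ge0,\quad\mathbb EU_j\le16B^2\{N(\epsilon)+\rho^2D\}.$$

*Proof.* The law of $y_t^j$ satisfies $F_t^j=(1-\pi m_t)F_t^{j-1}+\pi Q_t$. By induction, for some $0\le\rho_{tj}\le j\pi$,

$$dF_t^j/dF_t=1+\rho_{tj}(r_t-m_t)\in[1/2,2].\tag{A1}$$

Put $d_t=\int(r_t-1)^2dF_t$. Since $m_t=\int r_t\,dF_t$, we have $\int(r_t-m_t)^2dF_t\le d_t$. The chi-square divergence of $F_t^j$ from $F_t$ is thus at most $\rho^2d_t$, and so is the Kullback–Leibler divergence. Summing over $t$ and applying Pinsker's inequality proves (i).

By the Markov property, the conditional law of $(y^{j-1},\delta^j)$ given $\mathcal G_j$ depends only on $y^j$. It is a product over $t$. Also,

$$\Pr(\delta_t^j=1,\ y_t^{j-1}\in dx,\ y_t^j\in dx')=\pi F_t^{j-1}(dx)\,Q_t(dx').$$

Hence $\Pr(\delta_t^j=1|\mathcal G_j)=\pi\omega_t$, where

$$\omega_t=\frac{r_t}{1+\rho_{tj}(r_t-m_t)}$$

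and $r_t$ is evaluated at $y_t^j$. Given $\mathcal G_j$ and $\delta_t^j=1$, the restored value $y_t^{j-1}$ has law $F_t^{j-1}$.

Treating $r_t\ge m_t$ and $r_t<m_t$ separately shows that $0\le\omega_t\le2$. Consequently $|\omega_t-r_t|=\omega_t\rho_{tj}|r_t-m_t|\le4\rho$.

By (A1) and the Cauchy–Schwarz inequality, $F_t^{j-1}$ has mean $\mu_t+\beta_t$ with $|\beta_t|\le\rho B\sqrt{d_t}$. By (A1) again, $\int(x-c_t)^2dF_t^{j-1}\le8B^2$. The conditional variance of $s_t^j$ is therefore at most $16B^2/\pi$, and

$$b_t^j=(\omega_t-1)(\mu_t-c_t)+\omega_t\beta_t.$$

Where $|r_t-1|\le\epsilon$, we have $|\omega_t-1|\le\epsilon+4\rho$. Elsewhere we use $|\omega_t-1|\le1$ and $|\mu_t-c_t|\le2B$. This gives the stated bound with

$$U_j=8B^2\,\#\{t:|r_t(y_t^j)-1|>\epsilon\}+8B^2\rho^2D.$$

By (A1), the count has expectation at most $2N(\epsilon)$. ∎

**Lemma 3** *Let $g$ be as in Theorem 5, and put $h(x)=xg(x)$. Suppose that $\Theta$ is a compact interval, or that $\Theta=\mathbb R$ and $\varphi$ has no simple real zero. For each $\eta>0$ there are $\Lambda<\infty$ and a bounded function $\kappa(x',x)$, vanishing for $|x'-x|>\Lambda$, such that*

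$$\sup_{\theta\in\Theta}\int\Big|\int\kappa(x',x)g(x-\theta)\,dx-h(x'-\theta)\Big|\,dx'\le\eta.$$

*Proof.* First let $\Theta$ be compact. The functions $\theta\mapsto\int\chi(x)g(x-\theta)\,dx$, with $\chi$ continuous and compactly supported, are dense in $C(\Theta)$. Indeed, a signed measure $\nu$ on $\Theta$ that annihilates them satisfies $\nu*g=0$. Its Fourier transform is then an entire function that vanishes near zero, so $\nu=0$.

The map $\theta\mapsto h(\cdot-\theta)$ is continuous into $L^1$. By linear interpolation, it is uniformly approximated by finite sums $\sum_i\lambda_i(\theta)h_i$, with $\lambda_i$ continuous and $h_i$ bounded and compactly supported. Approximate each $\lambda_i$ using some $\chi_i$, and take $\kappa(x',x)=\sum_ih_i(x')\chi_i(x)$.

Now let $\Theta=\mathbb R$. It suffices to approximate $h$ in $L^1$ by $\kappa_0*g$ with $\kappa_0\in L^1$. We can then take the real part of $\kappa_0$, truncate it, and set $\kappa(x',x)=\kappa_0(x'-x)$.

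We use one standard consequence of the Plancherel and Cauchy–Schwarz relations. Each function in the Sobolev space $H^1(\mathbb R)$ is the Fourier transform of an integrable function, whose $L^1$ norm is at most a constant times the $H^1$ norm.

The transform of $h$ is $-i\varphi'$. It is $C^1$ and, by assumption, vanishes on $Z=\{\varphi=0\}$. Convolve $h$ with an approximate identity whose transform is smooth and compactly supported. This reduces the problem to a function whose transform $\Phi$ is $C^1$, has compact support and vanishes on $Z$.

Let $\Phi_\tau$ be obtained by soft-thresholding the real and imaginary parts of $\Phi$ at level $\tau$. Then $\Phi_\tau\to\Phi$ in $H^1$ as $\tau\to0$. This follows from dominated convergence, because the derivative of a real $C^1$ function vanishes almost everywhere on its zero set.

The support of $\Phi_\tau$ is compact and disjoint from $Z$. Hence $\Phi_\tau/\varphi$ is Lipschitz with compact support, and so it is the transform of some $\kappa_0\in L^1$. The transform of $\kappa_0*g$ is $\Phi_\tau$, which completes the proof. ∎

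### A.2 Proofs of Theorems

**Proof of Theorem 1.** Fix a fold and condition as in Lemma 2, assuming $Q_t\le2F_t$ on this fold. For data $x$ and a vector $c$, let $\Pi$ project onto the span of the vectors $\hat\mu_m(x)_I-c$. Define

$$G(x,c)=\|\Pi(c-\mu)\|^2,\qquad\Psi(x,c)=\frac{G(x,c)}{\|c-\mu\|^2+a}\in[0,1].$$

*Step 1: the potential.* Run Box 1 with $J=K$, and let $c^j$ be the current vector when the learners are refitted on $y^j$. Let $c^0$ be the output. Each $c^j$ is $\mathcal G_j$-measurable.

Since $\mu\in[-B,B]^I$, clipping does not increase the distance to $\mu$. Also $|\int x\,dQ_t-\mu_t|=|\int x(r_t-1)\,dF_t|\le B\sqrt{d_t}$. Thus $\|c^K-\mu\|^2\le B^2D$.

By Lemma 2(ii),

$$c^j+\Pi s^j-\mu=(\mathrm{Id}-\Pi)(c^j-\mu)+\Pi(b^j+\nu^j).$$

The projection $\Pi$ is $\mathcal G_j$-measurable and has trace at most $M$. Hence

$$\mathbb E\{\|c^{j-1}-\mu\|^2\mid\mathcal G_j\}\le\|c^j-\mu\|^2-G(y^j,c^j)+\|b^j\|^2+16B^2M/\pi.$$

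Applying $\log u\le u-1$ gives

$$\mathbb E\log\frac{\|c^{j-1}-\mu\|^2+a}{\|c^j-\mu\|^2+a}\le-\mathbb E\Psi(y^j,c^j)+2(\epsilon+4\rho)^2+\frac{16B^2}{a}\Big\{\frac M\pi+N(\epsilon)+\rho^2D\Big\}.$$

The left sides telescope to at least $-\log(1+B^2D/a)$. Writing $\Delta_I$ for (3) with sums restricted to $I$, we obtain

$$\frac1K\sum_{j=1}^K\mathbb E\Psi(y^j,c^j)\le\Delta_I-\rho\sqrt D.\tag{A2}$$

*Step 2: return to the real data.* Neither the masking rule nor the update rule depends on the step number. The pilot is also unchanged by masking, since it uses only the other fold. Given $y^j$, the vector $c^j$ therefore has the law of the output of Box 1 applied to the data $y^j$ with $J=K-j$.

By Lemma 2(i), replacing the input $y^j$ by $y$ changes the expectation of $\Psi$ by at most $\rho\sqrt D$. As $j$ ranges over $1,\dots,K$, the value $K-j$ ranges over $0,\dots,K-1$. By (A2), the actual output $c$ satisfies

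$$\mathbb E\Psi(y,c)\le\min\{1,\Delta_I\}.\tag{A3}$$

*Step 3: the weights.* Write $G_I=G(y,c)$. The number $\|c-\mu\|^2-G_I$ is the squared distance from $\mu_I$ to an affine space that contains every $\hat\mu(w)_I$. It is therefore at most $L_T^*$, and

$$G_I/(L_T^*+G_I+a)\le\Psi(y,c).$$

The direct sum of the two folds' subspaces contains all differences of fits. By Lemma 1, $L_T(\hat w)-L_T^*\le\sum_IG_I$. The function $u\mapsto u/(L_T^*+u+a)$ is increasing and subadditive, so

$$\frac{L_T(\hat w)-L_T^*}{L_T(\hat w)+a}\le\sum_I\frac{G_I}{L_T^*+G_I+a}.$$

If $Q_t\le2F_t$ fails on a fold, we bound its term by one. Otherwise we use (A3) and $\min\{1,\Delta_I\}\le\min\{1,\Delta\}$. Taking expectations proves (2).

For (b), take $a=\xi_T$. By Condition A.3 and (4), $\Delta\to2\epsilon^2$ in probability. Since $\epsilon$ is arbitrary, the left side of (2) tends to zero. Hence $L_T(\hat w)-L_T^*=o_p(L_T^*+\xi_T)$, which is $o_p(L_T^*)$ by Condition A.2. ∎

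**Proof of Theorem 2.** Fix a fold, and apply Lemma 2 with $n=KS$. Consider one round. The vectors $c$ and $u_m$ are measurable with respect to the $\sigma$-field $\mathcal G$ at its refit. Put $\alpha_m=u_m^\top(\mu-c)$ and $G=\max_m\alpha_m^2$.

Let $\bar b^2$ be the average of $\|b^j\|^2$ over the round. Let $V_m$ be the $\lceil S/4\rceil$-th largest of the numbers $|u_m^\top\nu^j|$. Fewer than $S/4$ steps have $\|b^j\|>2\bar b$, and fewer than $S/4$ have $|u_m^\top\nu^j|>V_m$. Therefore

$$\zeta:=\max_m|\hat\alpha_m-\alpha_m|\le2\bar b+\max_mV_m.$$

Put $v=16B^2/\pi$. Chebyshev's inequality gives $\Pr\{(u_m^\top\nu^j)^2>xv\mid\mathcal G_j\}\le1/x$, and $\nu^j$ is $\mathcal G_{j-1}$-measurable. Condition successively, and take a union bound over subsets of steps and over the $M\le2^S$ learners. For $x\ge256$ this yields

$$\Pr\{\max_mV_m^2>xv\mid\mathcal G\}\le4^Sx^{-S/4}\le(256/x)^2.$$

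Thus $\mathbb E\max_mV_m^2\le512v$.

The selected index $m$ has $|\alpha_m|\ge\sqrt G-2\zeta$, so $\alpha_m^2\ge G/2-4\zeta^2$. After the update, the squared error is at most

$$\|c-\mu\|^2-\alpha_m^2+(\hat\alpha_m-\alpha_m)^2\le\|c-\mu\|^2-G/2+5\zeta^2.$$

Use $\zeta^2\le8\bar b^2+2\max_mV_m^2$, and repeat Steps 1 and 2 of the preceding proof. At the real data, $\mathbb E\{G/(\|c-\mu\|^2+a)\}$ is bounded by an absolute constant times (3), evaluated with $M=1$ and $\rho=KS\pi$. Taking $a=\xi_T$ shows that, on each fold,

$$G_I=o_p(\|c_I-\mu_I\|^2+\xi_T).$$

The line through $c_I$ in direction $u_1$ contains $\hat\mu_1(y)_I$. Hence $\|c_I-\mu_I\|^2-G_I\le\|\hat\mu_1(y)-\mu\|^2=O_p(\xi_T)$. It follows that $\|c-\mu\|^2=O_p(\xi_T)$ and $G_I=o_p(\xi_T)$. The first inequality of Lemma 1 and (5) now give

$$L_T(\hat w)-L_T^*\le4\max_m|(c-\mu)^\top(\hat\mu_m(y)-c)|\le4\sum_I\sqrt{G_I}\,\max_m\|\hat\mu_m(y)-c\|=o_p(\xi_T).$$

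Condition A.2 completes the proof. ∎

**Proof of Theorem 4.** Write $\xi=\xi_T$. In each part we randomize the instance. A bound on the average probability then holds for some fixed instance.

*(a)* The construction adapts the second-order analysis of random codes (Polyanskiy et al., 2010). For $x\in\{\pm\gamma\}^T$, let $\iota(x,y)=\sum_t\log(1+x_ty_t)$. The probability of $y$ under mean $x$ is $2^{-T}e^{\iota(x,y)}$.

When $\mu\in\{\pm\gamma\}^T$, the mean $\bar\iota$ of $\iota(\mu,y)$ does not depend on $\mu$. It lies in $[0,\xi]$ by Jensen's inequality. The binomial central limit theorem gives $(\iota(\mu,y)-\bar\iota)/\sqrt\xi\to\mathrm N(0,1)$ in distribution.

Draw $n=\lceil e^{\bar\iota}\rceil$ independent uniform codewords from $\{\pm\gamma\}^T$, and let $\mu$ be a uniformly chosen one. Since $\log n=o(T)$, Hoeffding's inequality shows that, with probability tending to one, all inner products between different codewords are at most $\xi/100$.

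The learners return $x/2$ for the $M$ codewords $x$ with the largest $\iota(x,y)$, with repetitions if $M>n$. Every average has norm at most $\sqrt\xi/2$, so all losses lie in $[\xi/4,9\xi/4]$. If $\mu$ is on the list, then $L_T^*=\xi/4$.

Let $E$ be the event that $(\iota(\mu,y)-\bar\iota)/\sqrt\xi\in[-2b/3,-b/3]$. Its probability has a positive limit. Any other codeword $x$ satisfies $\mathbb E\{e^{\iota(x,y)}\mid\mu,y\}=1$. The expected number of other codewords with $\iota(x,y)\ge\bar\iota-2b\sqrt\xi/3$ is thus at most $2e^{2b\sqrt\xi/3}=o(M)$. So the probability that $E$ occurs and $\mu$ is not on the list tends to zero.

Let $v=\hat\mu(\hat w)$. If $\|v-\mu\|^2\le\xi/2$, then $v^\top\mu\ge\xi/4$. At most four codewords $x$ can satisfy $v^\top x\ge\xi/4$. Indeed, the sum of five has norm at most $\sqrt{5.2\,\xi}$, and $\sqrt{5.2}/2<5/4$.

Condition on the codewords and on any randomization in the rule. The probability that $E$ occurs and $\mu$ is one of these four is at most

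$$\sum_y\frac4n\,2^{-T}e^{\bar\iota-b\sqrt\xi/3}\le4e^{-b\sqrt\xi/3}\to0.$$

Hence $\Pr\{L_T(\hat w)\ge2L_T^*\}\ge\Pr(E)-o(1)$.

*(b)* Split the coordinates into $H=2K+2$ equal blocks, and draw $\mu$ uniformly from $\{\pm\gamma\}^T$. Independently for each $x\in\{\pm1\}^T$, draw:

- a uniform block $A(x)$;
- a uniform index $z(x)\in\{1,2\}$;
- a decoy $\mu'(x)\in\{\pm\gamma\}^T$, whose coordinates independently equal $\gamma x_t$ with probability $(1+\gamma)/2$.

On input $x$, learner $z(x)$ returns $\mu$ on $A(x)$, and the other learner returns $\mu'(x)$ there. Both return zero outside $A(x)$, and both return zero at any input outside $\{\pm1\}^T$.

Write $A=A(y)$, $z=z(y)$ and $W=\|\mu_A-\mu'(y)_A\|^2\le4\xi/H$. Then $L_T^*=\xi(1-1/H)$, and the excess loss is $(1-\hat w_z)^2W$. Given $y$, the vectors $\mu$ and $\mu'(y)$ are i.i.d. with independent coordinates. Thus $\mathbb EW=2(1-\gamma^2)\xi/H\ge3\xi/(2H)$.

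Let $E$ be the event that no refit at an input other than $y$ uses block $A$. Given $\mu$, $y$ and the draws attached to $y$, this event has probability at least $1-K/H\ge1/2$.

Exchange $\mu_A$ with $\mu'(y)_A$, and switch $z$. This preserves the joint law and the value of $W$. On $E$ it changes nothing that the rule sees, so it also preserves $E$ and $\hat w$. Since $(1-w)^2+w^2\ge1/2$,

$$\mathbb E\{L_T(\hat w)-L_T^*\}\ge\tfrac14\,\mathbb E(W1_E)\ge\frac{3\xi}{16H}.$$

The excess loss never exceeds $4\xi/H$. It is therefore at least $\xi/(16H)$ with probability at least $1/32$. Since $L_T^*\le\xi$, the claim follows.

*(c)* Use the learners $2\gamma\mathbf 1$ and $2\gamma\mathbf 1+\gamma^2y$, and let $w$ be the weight on the second. All losses are of exact order $\xi$.

Compare $\mu=0$ with $\mu$ uniform on $\{\pm\gamma\}^T$. In both cases $y$ is uniform on $\{\pm1\}^T$, so $\hat w$ has the same law. Uniformly in $w$, the ratio $L_T(w)/T$ converges in probability to $4\gamma^2+\gamma^4w^2$ in the first case, and to $5\gamma^2+\gamma^4(w^2-2w)$ in the second.

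In the first case, $\hat w\ge1/2$ gives a loss ratio of at least $1+\gamma^2/16-o_p(1)$. In the second, $\hat w\le1/2$ gives at least $1+\gamma^2/20-o_p(1)$. One of these two events has probability at least $1/2$. ∎

**Proof of Theorem 5.** *Sufficiency.* Fix $R,\eta>0$ and integers $k,K$. Take $\kappa$ and $\Lambda$ from Lemma 3. Put $A=R^{3/2}$, $\pi=k/T$ and $\bar e=[e]_R$. All $o(1)$ terms below are uniform over the learners and over $\mu\in\Theta^T$.

By Gram–Schmidt, choose vectors $u_1(y),\dots,u_M(y)$, orthonormal or zero, that span the differences of the fits. Obtain $v_m(y)$ from $\sqrt Tu_m(y)$ by setting to zero the entries larger than $A$ in absolute value. Then $\|v_m\|^2\le T$ and $\|\sqrt Tu_m-v_m\|_1\le T/A$.

For a randomized rule $\hat e:\mathbb R^T\to[-R,R]^T$, define

$$\alpha_m=T^{-1}v_m(y)^\top\{\bar e-\hat e(y)\},\qquad\mathcal E(\hat e)=T^{-1}\mathbb E\|\hat e(y)-\bar e\|^2,\qquad\mathcal A(\hat e)=M^{-1}\sum_m\mathbb E\alpha_m^2.$$

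Note that $|\alpha_m|\le2R$.

We now construct an improved rule. Independently for each $t$, let $\delta_t=1$ with probability $\pi$, and in that case add a uniform draw from $[-\Lambda,\Lambda]$ to $y_t$. Call the result $y'$. Primes will denote quantities computed from $y'$.

The errors $e'=y'-\mu$ have density $g_1=g\{1+\pi(r-1)\}$, where $r\ge0$ and $\int rg=1$. This uses the positivity of $g$. By dominated convergence, $\int\sqrt{gg_1}=1-o(\pi)$. Since $\pi=k/T$, the total variation distance between the laws of $y'$ and $y$ tends to zero.

Put $s_t=2\Lambda\delta_t\kappa(y_t',y_t)/\pi$. Given $y'$, these variables are independent, and

$$\mathbb E(s_t|y')=\frac{\int\kappa(y_t',x)g(x-\mu_t)\,dx}{g_1(e_t')}.$$

By Lemma 3, $\mathbb E|\mathbb E(s_t|y')-\bar e_t'|\le\eta+\mathbb E|e_1-\bar e_1|+2R\pi$. Also $\mathbb Es_t^2\le C_\kappa^2/\pi$, where $C_\kappa=2\Lambda\sup|\kappa|$.

Define $\hat\alpha_m=[T^{-1}v_m(y')^\top\{s-\hat e(y')\}]_{2R}$. Separating the conditional bias from the conditional variance gives

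$$\mathbb E(\hat\alpha_m-\alpha_m')^2\le4R\,\mathbb E|\hat\alpha_m-\alpha_m'|\le\zeta+o(1),\qquad\zeta=4RA\Big(\eta+\frac{\mathbb Ee_1^4}{R^3}+\frac{C_\kappa}{\sqrt k}\Big).$$

The improved rule is $\hat e^+(y)=[\hat e(y')+M^{-1}\sum_m\hat\alpha_mv_m(y')]_R$. By convexity and $\|v_m\|^2\le T$,

$$T^{-1}\|\hat e^+(y)-\bar e'\|^2\le T^{-1}\|\hat e(y')-\bar e'\|^2+M^{-1}\sum_m\{(\hat\alpha_m-\alpha_m')^2-\alpha_m'^2\}.$$

The vectors $\bar e$ and $\bar e'$ differ in at most $k$ coordinates on average, and all terms in this display are bounded. Using the total variation bound, we conclude that

$$\mathcal E(\hat e^+)\le\mathcal E(\hat e)-\mathcal A(\hat e)+\zeta+o(1).$$

Start from $\hat e_0=0$ and put $\hat e_{j+1}=\hat e_j^+$. Evaluating $\hat e_j$ requires $j$ refits. Telescoping gives

$$K^{-1}\sum_{j<K}\mathcal A(\hat e_j)\le R^2/K+\zeta+o(1).$$

Draw $J$ uniformly from $\{0,\dots,K-1\}$, and use $c=y-\hat e_J(y)$ in step 4 of Box 1. Then $c-\mu=(e-\bar e)+(\bar e-\hat e_J)$. The number $T^{-1/2}u_m^\top(\bar e-\hat e_J)$ differs from $\alpha_m$ by at most $2R/A$. Lemma 1 therefore yields

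$$T^{-1}\mathbb E\{L_T(\hat w)-L_T^*\}\le3\,\mathbb E(e_1-\bar e_1)^2+3M\Big(\frac{R^2}K+\zeta+\frac4R\Big)+o(1).$$

The right side can be made arbitrarily small by choosing first $R$ large, then $\eta$ small, and then $k$ and $K$ large. Letting these parameters vary slowly enough with $T$ proves (6).

*Necessity.* Suppose $\varphi(\omega)=0\ne\varphi'(\omega)$. The function $\psi(x)=\mathbb E[e_1\cos\{\omega(x-e_1)\}]$ is a sinusoid of amplitude $|\varphi'(\omega)|$. Use the learners $y-\psi(y)$ and $y+\psi(y)$, with $\psi$ applied coordinatewise and with duplicates if $M>2$. Any average equals $y-\hat z\psi(y)$ for some $\hat z\in[-1,1]$. For either sign $Z$, its excess loss is at least

$$W=\|e-\hat z\psi(y)\|^2-\|e-Z\psi(y)\|^2=(\hat z^2-1)\|\psi(y)\|^2-2(\hat z-Z)\,e^\top\psi(y).$$

Let $Z$ be a fair sign, and let $n$ be a multiple of the period of $\psi$. Given $Z$, draw the $\mu_t$ independently with density $(1+Z\cos\omega x)/(2n)$ on $[-n,n]$. The pair $(y_t,e_t)$ then has density

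$$(2n)^{-1}\,1\{|y_t-e_t|\le n\}\,[1+Z\cos\{\omega(y_t-e_t)\}]\,g(e_t).$$

Replace the indicator by $1\{|y_t|\le n\}$. The result is again a probability density, under which $e_t$ still has density $g$. The joint law of all variables changes by $O(T/n)$ in total variation. For fixed $T$, the second moment of $W$ is bounded uniformly in $n$ under both laws. Hence $\mathbb EW$ changes by $o(1)$ as $n\to\infty$.

Under the modified law, $\varphi(\omega)=0$ implies that $y$ is uniform on $[-n,n]^T$ and independent of $Z$. Moreover, $\mathbb E(e_t\mid y,Z)=Z\psi(y_t)$. Therefore

$$\mathbb EW=\mathbb E\{(\hat z-Z)^2\|\psi(y)\|^2\}\ge\mathbb E\|\psi(y)\|^2=T|\varphi'(\omega)|^2/2.$$

Letting $n\to\infty$ completes the proof. ∎

### A.3 Proof of Corollary 3

*(a)* Put $h=T^{-1/(7p+7)}$. Cover $[0,1]^p$ by disjoint cubes $C$ of side $h$, and cover $[-T^{1/7},T^{1/7}]$ by disjoint intervals $A$ of length $h$. There are $O(T^{2/7})$ cells $C\times A$. Within each cube $C$, assign the observations alternately to the two folds.

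For $X_t\in C$, let $n_C$ count the observations of the other fold in $C$. Let $n_{CA}$ count those among them whose response lies in $A$. If $n_{CA}\ge T^{1/7}$, we keep the cell and give $Q_t$ the density $n_{CA}/(n_Ch)$ on $A$. Elsewhere $Q_t$ has density zero.

Write $\lambda=\mathbb En_{CA}$. By Chernoff's inequality and a union bound, two statements hold with probability tending to one:

- no cell with $\lambda<T^{1/7}/2$ is kept;
- every other cell has $|n_{CA}/\lambda-1|\le1/\log T$.

Since $\lambda\le Th\sup\phi$, a kept cell has $\sup\phi\ge1/T$. The oscillation condition then gives $\lambda=n_Ch\,\phi(y|x)\{1+o(1)\}$ throughout the cell. Thus $r_t=1+o(1)$ uniformly on kept cells, and $r_t=0$ elsewhere. This verifies Condition A.3(i) and shows that $D\le T$.

A discarded cell has $\lambda\le2T^{1/7}$. Consider the expected number of observations that the fold of $t$ places in it. This number is at most one if $\sup\phi<1/T$. Otherwise it is at most $\{1+o(1)\}\lambda+1$, because the folds are balanced within $C$.

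The fourth moment bound gives $\sum_t\Pr(|y_t|>T^{1/7})\le B^4T^{3/7}$. Altogether $N(\epsilon)=O_p(T^{3/7})=o_p(\xi_T)$. The stated tuning satisfies (4) with $D_T=T$, so Theorem 1 applies.

*(b)* Let $Q_t$ be $\mathrm N(\tilde\mu_t,\tilde\sigma_t^2)$, restricted without renormalization to $|x-\tilde\mu_t|\le3\tilde\sigma_t\sqrt{\log T}$. Put $z=(x-\mu_t)/\sigma_t$. With probability tending to one, this region contains $\{|z|\le2\sqrt{\log T}\}$ and is contained in $\{|z|\le4\sqrt{\log T}\}$, for all $t$.

On the region, $|\log r_t|\le C\eta_t(1+z^2)$ for a constant $C$, and this is $o_p(1)$ uniformly. The complement has $F_t$-probability at most $2T^{-2}$. With probability tending to one, we therefore have $Q_t\le2F_t$ for all $t$, $N(\epsilon)\le2/T$, and $D\le C'\sum_t\eta_t^2+2/T$.

Either growth condition forces $\xi_T\to\infty$. Condition A.3 thus holds with $D_T=\xi_T$, and $\ell_T$ is constant. Theorems 1 and 2 give the two claims. ∎
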